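# Exact Recovery in Random Graphs with Skewed Degrees under Adversarial Edits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the planted partition problem in random graphs with skewed degrees when an adversary, having seen the graph, inserts and deletes edges at every node. Dasgupta, Hopcroft and McSherry recover $k$ parts from an unedited graph when their squared separation is of order $\sigma^2k\log k\,(n/s_{\min}+\log n/d_{\min})$. We give a deterministic polynomial time algorithm that needs only $\sigma^2(n/s_{\min}+(k+\log n)/d_{\min})$, with no further assumption on the density, the degrees or the block matrix. It withstands $\beta d_u$ edits at each node $u$ of weight $d_u$, provided that this much separation is left after an $\ell_1$ mass of $4\beta$ is removed from the difference between two parts.

We also prove lower bounds that hold for all algorithms. The constant 4 cannot be lowered. When there are at least logarithmically many parts of comparable size, the required separation is optimal up to a constant factor.

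## 1. Introduction

Large networks depart from the simplest random models in two ways. Their degrees are very uneven, and some of their edges are wrong: links are missed, added in error, or placed on purpose to mislead. A method for finding latent structure should cope with both at once.

Dasgupta, Hopcroft and McSherry [11] addressed the first difficulty. They added degree weights to the planted partition model, and proved that a normalized spectral algorithm finds the partition once the expected columns of different parts are far enough apart. Their theorem allows any pattern of connections between parts, and asks nothing of the eigenvalues of that pattern. It does, however, lose a factor $k\log k$ in the number of parts, exclude sparse graphs, and require a degree sequence that survives a random split.

The second difficulty is serious for any spectral argument. By changing a small fraction of the edges at each node, an adversary can create eigenvalues far larger than those that carry the partition. Random splitting does not restore independence either, since the edits in one half may depend on the edges in the other.

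In this paper we strengthen the theorem of [11] so that it holds against such an adversary, and we determine how many edits can be allowed. The same argument removes the factor $k\log k$, leaving only an additive $k$, and removes both side conditions.

### 1.1. The Normalization

As in [11], we represent node $u$ by the vector $N_u=D^{-1/2}A_u/d_u$, where $A_u$ is its observed column and $D$ is the diagonal matrix of weights. This vector differs from its ideal value by two errors. The random error is small in spectral norm. The adversarial error is small only in a weighted $\ell_1$ norm, one column at a time.

We keep the two apart by searching for an auxiliary weighted graph on the nodes. It may join $u$ and $v$ only if it explains $N_u-N_v$ as a permitted edit plus a residual, and the residuals together must have small spectral norm. The identity minus the normalized Laplacian of this graph estimates the projection onto the planted parts. That estimate is then used to judge the residuals in the next search. Each search is a convex program, and each halves the squared error.

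### 1.2. Related Work

For uniform degrees, the separation condition goes back to McSherry [23]. Vu [28] removed its factor $k$ under mild side conditions, with a logarithmic term that does not shrink with the density. Abbe and Sandon [2] found the sharp threshold for fixed $k$. For skewed degrees, Coja-Oghlan and Lanka [10] and Chaudhuri, Chung and Tsiatas [8] dispensed with knowledge of the weights, and Gao et al. [14] obtained minimax error rates for assortative models. Liu, Wang and Wang [21] recently proved exact recovery for growing $k$, assuming a nonsingular block matrix and a lower bound on the least signal eigenvalue. These results concern unedited graphs.

Work on robustness has mostly bounded the total corruption. Outlier nodes are treated in [7, 26], edge errors in [22], and corrupted nodes in [20, 13], all for models in which edges are denser within parts than between them. Mohanty, Raghavendra and Wu [24] allow a general block matrix with constant $k$, and recover a partition correlated with the planted one. See also the recent paper [15].

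The closest results bound the corruption at each node. Chen et al. [9] do so for perturbed unions of cliques. Ling and Strohmer [19] and Boedihardjo, Deng and Strohmer [6] compare the outside degree of each node with the connectivity of the parts, and our Theorem 4(b) is a random version of an example in [6]. Awasthi et al. [3] cluster data in which every point is perturbed, at a separation that grows with $k$. We know of no earlier result that reaches the optimal budget per node for general block matrices.

Several of our ingredients are borrowed. Constraint (P1) below is a weighted form of the relaxation of Peng and Wei [25]. Spectral constraints on residuals are common in robust estimation [27], and Kumar and Kannan [17] use a spectral bound to show that refinement contracts. Splitting sparse noise into a part of small norm and a part with few entries per column is in the spirit of [18]. Theorem 4(c) parallels the known linear cost of dimension in robust testing [12].

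### 1.3. The Model

We use the extended planted partition model of [11]. A map $\psi$ divides $n$ nodes into $k\ge2$ nonempty parts. A symmetric $k\times k$ matrix $g$ has entries in $[0,\sigma^2]$, and $G_{uv}=g_{\psi(u)\psi(v)}$. Node $u$ has weight $d_u>0$, and the entries of $M=DGD$ are at most 1.

The random $0/1$ matrix $\widehat M$ has expectation $M$. Either all its entries are independent, or it is symmetric with independent entries on and above the diagonal. We call the latter case undirected.

**Edits:** A $\beta$-*edit* of $\widehat M$ is a $0/1$ matrix $A$ with
$$|A_u-\widehat M_u|_1\le\beta d_u\qquad\text{for every column }u .$$
The adversary may choose $A$ with full knowledge of the instance and of $\widehat M$.

**Separation:** Let $s_a$ be the total weight of part $a$. The *profile* of $a$ is the vector $\pi_a\in\mathbb R^k$ with $\pi_{aj}=s_jg_{ja}$, so a node $u$ of part $a$ expects $d_u\pi_{aj}$ neighbors in part $j$. Define
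$$\Gamma(a,b)=|\pi_a-\pi_b|_1,\qquad \Delta_t(a,b)^2=\min_{|z|_1\le t}\ \sum_{j=1}^k\frac{(\pi_{aj}-\pi_{bj}-z_j)^2}{s_j}.$$
Then $\Delta_0(\psi(u),\psi(v))=|D^{1/2}(G_u-G_v)|$ is the separation used in [11]. Also $\Delta_t(a,b)>0$ exactly when $t<\Gamma(a,b)$.

**Notation:** We write $Y_u$ for column $u$ of a matrix $Y$, and $1_a$ for the indicator vector of part $a$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and dist is Euclidean distance. The least $d_u$ and $s_a$ are $d_{\min}$ and $s_{\min}$. Partitions are recovered up to the names of their parts. Running time counts real arithmetic operations, and "polynomial" means polynomial in $n$ and the logarithms of the numerical parameters.

### 1.4. Statement of Results

Theorem 1 of [11] recovers $\psi$ from $\widehat M$, with probability $1-\delta-n^{-\omega(1)}$, when
$$\Delta_0(a,b)^2\ \ge\ c\,\sigma^2k\log k\left(\frac n{s_{\min}}+\frac{\log(n/\delta)}{d_{\min}}\right).$$
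It also requires $\sigma^2\gg(\log n)^6/n$, and that a random split is likely to leave a quarter of the weight of each part on each side. Our main result is the following.

**Theorem 1** *There are an absolute constant $c$ and a deterministic polynomial time algorithm with the following property. Let $\beta\ge0$ and $0<\delta<1$, and suppose that for all parts $a\ne b$,*
$$\Delta_{4\beta}(a,b)^2\ \ge\ c\,\sigma^2\left(\frac n{s_{\min}}+\frac{k+\log(n/\delta)}{d_{\min}}\right).\tag{1}$$
*Then with probability at least $1-\delta$ over $\widehat M$, for every $\beta$-edit $A$, the algorithm recovers $\psi$ from $A,D,k,\sigma,\beta$ and $\delta$.*

Any one of $k,\sigma,\delta$ may be withheld from the algorithm (Section 3). The case $\beta=0$ therefore contains the theorem of [11].

For an example with edits, take unit weights, equal parts and $g_{ab}=p(1+H_{ab})/2$, where $H$ is a symmetric Hadamard matrix. Here $\Gamma=pn/2$ and $\Delta_t^2=(1-t/\Gamma)^2p^2n/2$ for $t\le\Gamma$. Once $\epsilon^2pn$ is a large multiple of $k+\log n$, Theorem 1 allows $(1-\epsilon)pn/8$ edits at every node. This is almost a quarter of the typical degree, however large $k$ is. By contrast, all but one of the singular values of $M$ are at most $pn/(2\sqrt k)$. An argument that controls the edits by their spectral norm thus loses a factor of order $\sqrt k$.

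The theorem extends to rectangular matrices with independent entries. The profile of a column part is then indexed by the row parts, and vice versa.

**Corollary 2** *Let $M=D_rGD_c$ be $m\times n$, where $m\le n$, with $k$ row parts and $k$ column parts. Suppose that (1), with a larger constant, holds for all pairs of row parts and all pairs of column parts. With probability at least $1-\delta$, both partitions are recovered in polynomial time from every matrix that differs from $\widehat M$ in at most $\beta d_u$ entries of each row or column $u$.*

When the weights are the expected degrees, they need not be known.

**Corollary 3** *Suppose that $d_u=\sum_vM_{vu}$ for all $u$, and that (1) holds with a larger constant and with $8\beta$ in place of $4\beta$. With probability at least $1-\delta$, $\psi$ is recovered in polynomial time from $k,\sigma,\beta,\delta$ and any $0/1$ matrix $A$ satisfying $|A_u-\widehat M_u|_1\le\beta|\widehat M_u|_1$ for all $u$.*

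Our lower bounds place no limit on running time.

**Theorem 4** *Fix any algorithm for the undirected model that is given $A,D,k,\sigma,\beta$. Let $0<\epsilon<1$ and $p_0=\frac12-ne^{-\epsilon^2\beta d_{\min}/2}$.*

*(a) Take any instance, and form a second by moving a node from a part $a$ with at least two nodes to another part $b$. If $2(1-\epsilon)\beta\ge\Gamma(a,b)+1/d_{\min}$, then on one of the two instances an adversary can force an error with probability at least $p_0$.*

*(b) Let $g$ equal $p$ on the diagonal and $q$ elsewhere, and let every part have weight $s$, so that $\Gamma=2|p-q|s$. Suppose that two parts can each be cut into halves of equal weight, and form a second instance by exchanging one half of each. If $4(1-\epsilon)\beta\ge\Gamma$, the conclusion of (a) holds.*

*(c) For every $\alpha\ge4$ there are $c',C'>0$ as follows. Let $k\ge C'\log n$, with $k-2$ a power of two. Suppose that the nodes other than a lightest one can be divided into $k$ sets with weights in $[s,2s]$, and that $1/(d_{\min}s)\le\sigma^2\le1/\max_ud_u^2$. Then there are $\beta$ and an instance with these $D,k,\sigma$ such that*
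$$\Delta_{\alpha\beta}(a,b)^2\ge c'\sigma^2k/d_{\min}\qquad\text{for all }a\ne b,$$
*and an adversary can force an error with probability at least $1/3$.*

Let $\Gamma$ be the least $\Gamma(a,b)$. When the random noise is small, Theorem 1 allows budgets approaching $\Gamma/4$. Part (a) says that, for any block matrix, this is essentially within a factor 2 of what is possible.

Part (b) shows that the 4 in (1) cannot be replaced by any $\alpha<4$. Take unit weights, fix $p\ne q$ and $k$, and let $\beta=\Gamma/(4(1-\epsilon))$ with $4(1-\epsilon)>\alpha$. Then $\Delta_{\alpha\beta}^2$ grows linearly in $n$, and yet recovery is impossible.

Part (c) shows that the additive $k$ is needed. If each part has $\Omega(n/k)$ nodes, then $n/s_{\min}=O(k/d_{\min})$, so (c) matches the whole right side of (1) for $\delta\ge1/n$. For small $k$, the logarithmic term is needed even without edits [1].

### 1.5. Paper Outline

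Section 2 describes the algorithm and proves Theorem 1 and its corollaries. Section 3 treats unknown parameters and lists open questions. The appendices prove Theorem 4 and bound the running time.

## 2. Algorithm and Proof

Besides the Chernoff and Bernstein inequalities, we use two concentration bounds. The first is due to Bandeira and van Handel [4, Corollary 3.12 and Remark 3.13]. Its nonsymmetric case follows by symmetric dilation.

**Theorem 5** *There is an absolute constant $C_0$ as follows. Let $Y$ be an $n\times n$ matrix whose entries are centered, bounded in absolute value by $B$, and independent (or independent up to symmetry). If the variances in each row and column sum to at most $V$, then for $t>0$,*
$$\Pr\big[\|Y\|>C_0(\sqrt V+B\sqrt t)\big]\le2ne^{-t}.$$

The second is due to Klein and Rio [16, Theorem 1.1].

**Theorem 6** *Let $\varepsilon_1,\dots,\varepsilon_n$ be independent centered variables in $[-1,1]$. Let $Z$ be the maximum of $\sum_vy_v\varepsilon_v$ over a compact set of vectors $y\in[-1,1]^n$. If each of these sums has variance at most $V$, then for $t>0$,*
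$$\Pr[Z\ge\mathbb EZ+t]\le\exp\left(-\frac{t^2}{2V+4\mathbb EZ+3t}\right).$$

We describe the algorithm for general positive weights $w_u$, with diagonal matrix $W$ and part weights $\bar s_a$. For Theorem 1 we will take $W=D$. Errors in a single column are measured by the sets
$$K(t,\rho)=\{y+z:\ |W^{1/2}y|_1\le t,\ |z|\le\rho\}.$$
These are convex and symmetric, and $K(t,\rho)+K(t',\rho')=K(t+t',\rho+\rho')$.

Our target is the orthogonal projection $P$ onto the span of the vectors $W^{1/2}1_a$. Its entry $P_{uv}$ is $\sqrt{w_uw_v}/\bar s_a$ if $u$ and $v$ both lie in part $a$, and is zero if they lie in different parts. For $y\in\mathbb R^k$, put $\Phi(y)=\sum_jy_jW^{1/2}1_j/\bar s_j$. Direct calculation gives
$$|W^{1/2}\Phi(y)|_1=|y|_1,\qquad|\Phi(y)|^2=\sum_j\frac{y_j^2}{\bar s_j},\qquad PW^{-1/2}z=\Phi\big((1_j^Tz)_{j\le k}\big).\tag{2}$$
It follows that $P$ maps each $K(t,\rho)$ into itself. A point of $K(t,0)$ nearest to $\Phi(y)$ may therefore be taken in the range of $P$, so
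$$\operatorname{dist}(\Phi(y),K(t,0))^2=\min_{|z|_1\le t}\sum_j\frac{(y_j-z_j)^2}{\bar s_j}.\tag{3}$$

### 2.1. Our Algorithm

The input consists of vectors $N_1,\dots,N_n\in\mathbb R^n$, the weights, the number $k$, and positive tolerances $\lambda,\gamma,h,r$. With $e_u$ the standard basis vectors, let
$$b_{uv}=W^{-1/2}(e_u-e_v),\qquad\zeta=\frac{w_{\min}}{\sum_uw_u}.$$
Sums over pairs run over $u<v$.

> **Refine**$(Q)$:
>
> 1. Consider all choices of a weight $x_{uv}\ge0$ and a residual $f_{uv}\in\mathbb R^n$ for each pair, such that
>
>    (P1) the matrix $X=I-\sum x_{uv}b_{uv}b_{uv}^T$ satisfies $X\succeq0$ and $\operatorname{tr}X\le k$;
>
>    (P2) $N_u-N_v-f_{uv}\in K(2\gamma,2r)$ for each pair;
>
>    (P3) $\sum x_{uv}f_{uv}f_{uv}^T\preceq2\lambda^2I$.
>
> 2. Find a choice that minimizes, to within an additive $\lambda^2\zeta^2/4$,
> $$\operatorname{cost}_Q(x,f)=\sum x_{uv}\operatorname{dist}\big(Qf_{uv},K(2h,2r)\big)^2.$$
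>
> 3. Return its matrix $X$.

This program is convex in the variables $x_{uv}$ and $x_{uv}f_{uv}$. Appendix B checks that it can be solved in polynomial time. The main procedure needs no initial clustering.

> **Robust Partition**:
>
> 1. Set $Q=0$.
> 2. Repeat $\lceil\log_2(8k/\zeta^2)\rceil$ times: replace $Q$ by **Refine**$(Q)$.
> 3. Join $u$ and $v$ when $Q_{uv}>\zeta/2$, and return the connected components.

Its guarantee involves no randomness.

**Theorem 7** *Suppose that $N_u=\mu_{\psi(u)}+R_u+S_u$ for some vectors $\mu_a$ and matrices $R,S$ satisfying*

*(A1) $\|RW^{1/2}\|\le\lambda$;*

*(A2) $PR_u\in K(h,r)$ and $S_u\in K(\gamma,r)$ for every $u$;*

*(A3) $\operatorname{dist}\big(P(\mu_a-\mu_b),K(4\gamma+4h,8r)\big)^2\ge24\lambda^2(1/\bar s_a+1/\bar s_b)$ for all $a\ne b$.*

*Then **Robust Partition** returns $\psi$.*

### 2.2. Analysis

The analysis has two halves. The *systematic error* is the distance from $Q$ to $P$, and Lemmas 8 and 9 show that it contracts under (A1)–(A3). The *random error* is $\widehat M-M$, and Lemma 10 puts it into the form that Theorem 7 requires. We then combine the two.

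#### 2.2.1. Systematic Error

Assume (A1)–(A3). We first check that the planted partition gives a cheap solution.

**Lemma 8** *There is a feasible choice $(x^*,f^*)$ with $X=P$ that satisfies (P3) with $\lambda^2$ in place of $2\lambda^2$. For every $Q$,*
$$\operatorname{cost}_Q(x^*,f^*)\le\lambda^2\|Q-P\|_F^2.$$

**Proof:** For $u,v$ in the same part $a$, set $x^*_{uv}=w_uw_v/\bar s_a$ and $f^*_{uv}=R_u-R_v=RW^{1/2}b_{uv}$. For all other pairs set $x^*_{uv}=0$ and $f^*_{uv}=N_u-N_v$.

Comparing entries gives $\sum x^*_{uv}b_{uv}b_{uv}^T=I-P$, so $X=P$ and (P1) holds. The vector $N_u-N_v-f^*_{uv}$ is either $S_u-S_v$ or zero, which gives (P2). By (A1),
$$\sum x^*_{uv}f^*_{uv}f_{uv}^{*T}=RW^{1/2}(I-P)W^{1/2}R^T\preceq\lambda^2I.$$
Whenever $x^*_{uv}>0$, (A2) gives $Pf^*_{uv}\in K(2h,2r)$. Hence
$$\operatorname{cost}_Q(x^*,f^*)\le\sum x^*_{uv}|(Q-P)f^*_{uv}|^2\le\lambda^2\|Q-P\|_F^2.\qquad\square$$

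Conversely, a cheap solution puts little weight on pairs from different parts, and this forces it to be close to $P$.

**Lemma 9** *For every $Q$ and every feasible $(x,f)$,*
$$\|X-P\|_F^2\le\frac13\|Q-P\|_F^2+\frac{\operatorname{cost}_Q(x,f)}{6\lambda^2}.$$

**Proof:** Since $0\preceq X\preceq I$, we have $\operatorname{tr}X^2\le\operatorname{tr}X\le k$. Therefore
$$\|X-P\|_F^2\le2k-2\operatorname{tr}(PX)=2\sum x_{uv}|Pb_{uv}|^2.\tag{4}$$
By (2), $Pb_{uv}=0$ when $u$ and $v$ lie in the same part. When they lie in parts $a\ne b$, we have $|Pb_{uv}|^2=1/\bar s_a+1/\bar s_b$.

Consider a pair of the second kind. We can write
$$P(\mu_a-\mu_b)-Pf_{uv}=P(N_u-N_v-f_{uv})-P(R_u-R_v)-P(S_u-S_v).$$
The three terms on the right lie in $K(2\gamma,2r)$, $K(2h,2r)$ and $K(2\gamma,2r)$. The left side thus lies in $K(4\gamma+2h,6r)$, and so
$$\begin{aligned}\operatorname{dist}\big(P(\mu_a-\mu_b),K(4\gamma+4h,8r)\big)&\le\operatorname{dist}\big(Pf_{uv},K(2h,2r)\big)\\&\le|(Q-P)f_{uv}|+\operatorname{dist}\big(Qf_{uv},K(2h,2r)\big).\end{aligned}$$
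Squaring and applying (A3),
$$12\lambda^2|Pb_{uv}|^2\le|(Q-P)f_{uv}|^2+\operatorname{dist}\big(Qf_{uv},K(2h,2r)\big)^2.$$
This also holds trivially for pairs within a part. Multiply by $x_{uv}$ and sum over all pairs. By (4) and (P3),
$$6\lambda^2\|X-P\|_F^2\le2\lambda^2\|Q-P\|_F^2+\operatorname{cost}_Q(x,f).\qquad\square$$

**Proof of Theorem 7:** By the two lemmas, $X=\textbf{Refine}(Q)$ satisfies
$$\|X-P\|_F^2\le\tfrac12\|Q-P\|_F^2+\zeta^2/24.$$
Initially $\|Q-P\|_F^2=k$, so the final $Q$ has $\|Q-P\|_F^2\le\zeta^2/8+\zeta^2/12<\zeta^2/4$. Entries of $P$ are at least $\zeta$ within a part and zero elsewhere. Step 3 therefore joins exactly the pairs that share a part. $\square$

#### 2.2.2. Random Error

Let $\nu,\kappa>0$ satisfy $\sum_vG_{vu}\le\nu\sigma^2$ for all $u$, and $\sum_jg_{ja}\le\kappa\sigma^2$ for all $a$. The choice $\nu=n$, $\kappa=k$ is always available. Put
$$\ell=\log(6n/\delta),\qquad\Lambda=\kappa+\ell.$$

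Edges between nodes of small weight become large entries after normalization, and can spoil the spectral norm. There are few of them at each node, so we count them as edits. This is why we need no density assumption.

**Lemma 10 (Random Error)** *With probability at least $1-2\delta/3$, we can write $\widehat M-M=E+F$ so that the following hold.*

*(i) $|F_u|_1\le4\ell$ for every $u$.*

*(ii) $\|D^{-1/2}ED^{-1/2}\|\le2C_0\sigma\sqrt\nu$.*

*(iii) For every $u$, the vector $\xi=(1_j^TE_u)_{j\le k}$ is a sum $\xi'+\xi''$ with*
$$|\xi'|_1\le6\Lambda,\qquad\sum_j(\xi''_j)^2/s_j\le36\sigma^2\Lambda d_u.$$

**Proof:** Call position $(v,u)$ *light* if $\nu\sigma^2d_ud_v<\ell$. Let $F$ agree with $\widehat M-M$ on light positions and vanish elsewhere, and let $E$ be the remainder.

(i) The light entries of $M_u$ sum to at most $\frac{\ell}{\nu\sigma^2}\sum_vG_{vu}\le\ell$. The light entries of $\widehat M_u$ therefore sum to more than $3\ell$ with probability at most $e^{(e-1)\ell-3\ell}\le e^{-\ell}$. Otherwise $|F_u|_1\le4\ell$.

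(ii) Entry $(v,u)$ of $D^{-1/2}ED^{-1/2}$ has variance at most $G_{vu}$ and absolute value at most $\sigma\sqrt{\nu/\ell}$. Apply Theorem 5 with $V=\nu\sigma^2$ and $t=\ell$. The failure probability is at most $2ne^{-\ell}$.

(iii) Fix $u$ in part $a$. The $\xi_j$ are independent and centered, with variances at most $d_us_jg_{ja}$. Define
$$Z=\max\Big\{y^T\xi:\ |y|_\infty\le1,\ \ \sigma^2d_u\sum_js_jy_j^2\le\Lambda\Big\}.$$
Each sum $y^T\xi=\sum_vy_{\psi(v)}E_{vu}$ in this maximum has variance at most $\Lambda$. By Cauchy–Schwarz,
$$\mathbb EZ\le\Big(\Lambda\sum_j\frac{\mathbb E\xi_j^2}{\sigma^2d_us_j}\Big)^{1/2}\le\sqrt{\Lambda\kappa}\le\Lambda.$$
Theorem 6 with $t=5\Lambda$ gives $Z\le6\Lambda$, except with probability $e^{-25\Lambda/21}\le e^{-\ell}$.

Now $Z$ is the support function, at $\xi$, of the intersection of a cube and an ellipsoid. By convex duality,
$$Z=\min_{\xi'+\xi''=\xi}\left\{|\xi'|_1+\Big(\Lambda\sum_j\frac{(\xi''_j)^2}{\sigma^2d_us_j}\Big)^{1/2}\right\},$$
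and a minimizer gives the required split.

A union bound over (i)–(iii) and all $u$ gives failure probability at most $4ne^{-\ell}=2\delta/3$. $\square$

The random error has thus added a little to the edit budget. The next lemma shows that this costs only an additive amount of separation, which keeps the constant 4 intact.

**Lemma 11** *For $t\ge0$ and $t'>0$, we have $\Delta_{t+t'}(a,b)^2\ge\Delta_t(a,b)^2-2\sigma^2t'$.*

**Proof:** Let $y=\pi_a-\pi_b$, so that $|y_j|\le\sigma^2s_j$. Let $z$ attain $\Delta_{t+t'}$. We may assume that each $z_j$ lies between $0$ and $y_j$. Put $z'=tz/(t+t')$. Then $|z'|_1\le t$, $|z-z'|_1\le t'$, and
$$\frac{(y_j-z'_j)^2-(y_j-z_j)^2}{s_j}\le\frac{2|y_j|\,|z_j-z_j'|}{s_j}\le2\sigma^2|z_j-z'_j|.$$
Summing over $j$ proves the claim. $\square$

#### 2.2.3. Proof of Theorem 1

We prove a stronger statement. If $\nu$ and $\kappa$ are supplied to the algorithm, then (1) may be replaced by
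$$\Delta_{4\beta}(a,b)^2\ge c_1\sigma^2\left(\frac\nu{s_a}+\frac\nu{s_b}+\frac{\kappa+\ell}{d_{\min}}\right)\tag{5}$$
for an absolute constant $c_1$. Since $\ell\le4\log(n/\delta)$, condition (1) with $c=4c_1$ implies (5) for $\nu=n$ and $\kappa=k$.

**Proof:** Run **Robust Partition** with $W=D$, $N_u=D^{-1/2}A_u/d_u$, and
$$\lambda=2C_0\sigma\sqrt\nu,\qquad h=\frac{6\Lambda}{d_{\min}},\qquad r=6\sigma\sqrt{\frac\Lambda{d_{\min}}},\qquad\gamma=\beta+h.$$
Assume the event of Lemma 10, which depends only on $\widehat M$, and let $A$ be any $\beta$-edit. Then $N_u=\mu_{\psi(u)}+R_u+S_u$, where
$$\mu_{\psi(u)}=D^{1/2}G_u,\qquad R_u=\frac{D^{-1/2}E_u}{d_u},\qquad S_u=\frac{D^{-1/2}(A_u-\widehat M_u+F_u)}{d_u}.$$

Condition (A1) is Lemma 10(ii). By (2) and Lemma 10(iii), $PR_u=\Phi(\xi'+\xi'')/d_u$ lies in $K(h,r)$. By Lemma 10(i), $|D^{1/2}S_u|_1\le\beta+4\ell/d_u\le\gamma$. This proves (A2).

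Let $\theta_{ab}$ be the distance appearing in (A3). Since $P\mu_a=\Phi(\pi_a)$ and $4\gamma+4h=4\beta+8h$, equation (3) gives $\Delta_{4\beta+8h}(a,b)\le\theta_{ab}+8r$. Squaring and using Lemma 11,
$$\theta_{ab}^2\ \ge\ \tfrac12\Delta_{4\beta}(a,b)^2-8\sigma^2h-64r^2\ =\ \tfrac12\Delta_{4\beta}(a,b)^2-2352\,\frac{\sigma^2\Lambda}{d_{\min}}.$$
Thus (5) implies (A3) when $c_1\ge\max\{192C_0^2,\,4704\}$, and Theorem 7 applies. $\square$

**Remark:** Since $4\ell+1\le6\Lambda$, the proof has room for one more edit in each column. Theorem 1 therefore also holds when the loops of the graph are deleted.

#### 2.2.4. Proofs of the Corollaries

**Proof of Corollary 2:** View the matrix as an undirected bipartite instance with $m+n\le2n$ nodes and $2k$ parts. In **Refine**, keep only pairs of nodes on the same side. Lemma 8 puts weight only on such pairs, and Lemma 9 uses (A3) only for pairs present in the program. No separation between a row part and a column part is then needed, and the proof of Theorem 1 applies. $\square$

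**Proof of Corollary 3:** Take $\nu=n$ and $\kappa=k$. Here $|\pi_a|_1=1$, so $\Gamma(a,b)\le2$ and $\Delta_0(a,b)^2\le\sigma^2\Gamma(a,b)\le2\sigma^2$. The hypothesis therefore forces $\beta<1/4$ and, for large $c$, $d_{\min}\ge300\ell$.

Let $\widehat d_u=|\widehat M_u|_1$. By the Chernoff bound, except with probability $2ne^{-\ell}=\delta/3$,
$$|\widehat d_u-d_u|\le\sqrt{3\ell d_u}\le d_u/10\qquad\text{for all }u.$$
Assume this and the event of Lemma 10.

We use the observed degrees $w_u=|A_u|_1$ as weights. They lie in $[d_u/2,2d_u]$, and so $\bar s_a\in[s_a/2,2s_a]$. Set $N_u=W^{-1/2}A_u/w_u$ and
$$\lambda=5C_0\sigma\sqrt n,\qquad h=\frac{14\Lambda}{w_{\min}},\qquad r=14\sigma\sqrt{\frac\Lambda{w_{\min}}},\qquad\gamma=2\beta+h.$$
For $u$ in part $a$, decompose $N_u$ using $\mu_a=W^{-1/2}DG_u$, $R_u=W^{-1/2}E_u/\widehat d_u$ and
$$S_u=W^{-1/2}\left(\frac{A_u}{w_u}-\frac{\widehat M_u}{\widehat d_u}+\frac{F_u}{\widehat d_u}\right)+\left(\frac{d_u}{\widehat d_u}-1\right)\mu_a.$$

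Diagonal rescaling gives $\|RW^{1/2}\|\le(2/0.9)\|D^{-1/2}ED^{-1/2}\|\le\lambda$, which is (A1). By (2) and Lemma 10(iii), $PR_u=\Phi(\xi)/\widehat d_u$ lies in $K(h,r)$. Next,
$$\left|\frac{A_u}{w_u}-\frac{\widehat M_u}{\widehat d_u}\right|_1\le\frac{|A_u-\widehat M_u|_1+|w_u-\widehat d_u|}{\widehat d_u}\le2\beta,$$
so the first term of $S_u$ lies in $K(\gamma,0)$. Since $|\mu_a|^2\le2\sum_vd_vG_{vu}^2\le2\sigma^2$, the second term has length at most $3\sigma\sqrt{\ell/d_u}\le r$. This proves (A2).

Finally $P\mu_a=\Phi(\pi_a)$. Equation (3) and $\bar s_j\le2s_j$ give $\Delta_{8\beta+8h}(a,b)\le\sqrt2(\theta_{ab}+8r)$. By Lemma 11,
$$\theta_{ab}^2\ge\tfrac14\Delta_{8\beta}(a,b)^2-4\sigma^2h-64r^2.$$
The subtracted terms are $O(\sigma^2\Lambda/d_{\min})$, and the right side of (A3) is $O(\sigma^2n/s_{\min})$. So (A3) holds for large $c$. $\square$

## 3. Extensions

Lemma 9 allows a proposed partition to be checked, and this removes any one of $k,\sigma,\delta$ from the input of Theorem 1. We try increasing values of the missing parameter, stopping each run at its time bound. The value of $k$ increases by one from 2. The value of $\ell$ doubles from 1. The value of $\sigma^2$ doubles from $1/(d_{\min}\sum_ud_u)$, which is a lower bound implied by (1).

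When a trial returns a partition $\phi$, we fix $x$ as in Lemma 8 with $\phi$ in place of $\psi$, so that $X$ is the projection $P_\phi$. We put $Q=P_\phi$ and optimize over $f$. We accept $\phi$ if we find a feasible choice of cost at most $\lambda^2\zeta^2/4$.

Consider the first trial value that is at least the true one. It overshoots by at most a factor 2, so (A1)–(A3) hold for it once $c$ is increased. That trial returns $\psi$, and accepts it by Lemma 8. A choice accepted earlier is also feasible for this trial, at no greater cost. Lemma 9 then gives $\|P_\phi-P\|_F\le\zeta/4$, which forces $\phi=\psi$. The first accepted partition is therefore correct.

Several questions remain. For a given block matrix, we locate the critical budget only between $\Gamma/4$ and $\Gamma/2$. We do not know whether the 8 in Corollary 3 is needed. Our lower bounds do not address the term $n/s_{\min}$ for very unequal parts, or the term $k/d_{\min}$ when $\beta=0$. Finally, **Refine** has about $n^3$ variables, and it would be useful to reach the same guarantee at the speed of a spectral method.

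## Appendix A: Proof of Theorem 4

In each part of the theorem, the adversary makes two instances produce the same graph.

**Lemma 12** *Let $M,M'$ be symmetric matrices of probabilities with $|M_v-M'_v|_1\le2(1-\epsilon)\beta d_v$ for all $v$. Their random graphs can be coupled with a graph $A$ that is a $\beta$-edit of both, except with probability $2ne^{-\epsilon^2\beta d_{\min}/2}$.*

**Proof:** Round $M$, $M'$ and $(M+M')/2$ using one common uniform variable for each position on or above the diagonal, and let $A$ be the third graph. In column $v$, the number of disagreements between $A$ and either other graph is a sum of independent indicators with mean at most $(1-\epsilon)\beta d_v$. By Bernstein's inequality, it exceeds $\beta d_v$ with probability at most $e^{-\epsilon^2\beta d_v/2}$. A union bound finishes the proof. $\square$

Given such a coupling, the adversary in either instance samples $A$ from its conditional law, and presents it whenever it is a legal edit. If the two partitions differ, the two error probabilities sum to at least the probability that $A$ is legal for both.

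**Proof of (a):** Let $u$ be the moved node. Column $u$ of $M$ changes by at most $d_u\Gamma(a,b)+1$ in $\ell_1$, where the 1 accounts for the loop. Every other column changes in at most one entry. Hence each column $v$ changes by at most $d_v(\Gamma(a,b)+1/d_{\min})$, and Lemma 12 applies. $\square$

**Proof of (b):** Each node $v$ in the two affected parts loses companions of total weight $s/2$ and gains the same weight. Thus $|M_v-M'_v|_1=d_v|p-q|s=d_v\Gamma/2$. The other columns do not change, and Lemma 12 applies. $\square$

**Proof of (c):** The idea is that a lightest node $u$ gets only weak evidence about its part from each of many other parts. The adversary leaves the edges of $u$ alone, and edits the rest of the graph so that this evidence points equally to two parts.

Let $m=k-2$, and name the given sets $a,b,1,\dots,m$. Put
$$p=\frac{\sigma^2}2,\qquad\eta=\frac1{48\alpha},\qquad\tau=\frac\eta{\sqrt{pd_{\min}s}},\qquad\beta=24\eta\tau pms.$$
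Note that $\tau\le\sqrt2\,\eta\le1/3$. Let $H$ be the symmetric Sylvester–Hadamard matrix of order $m$. For signs $\chi\in\{\pm1\}^m$ and $i,j\le m$, define
$$g_{ij}=p(1+H_{ij}),\quad g_{aj}=p(1+\tau\chi_j),\quad g_{bj}=p(1-\tau\chi_j),\quad g_{aa}=g_{ab}=g_{bb}=p.$$
Node $u$ is added to either $a$ or $b$.

*Separation.* Any two rows of $g$ differ by at least $2\tau p$ on a collection of parts of total weight $\omega\ge ms/2$. Since $\alpha\beta=\tau pms/2\le\tau p\omega$, Cauchy–Schwarz gives, for any two parts,
$$\Delta_{\alpha\beta}^2\ge\frac{(2\tau p\omega-\alpha\beta)^2}\omega\ge\tau^2p^2\omega\ge\frac{\eta^2\sigma^2m}{4d_{\min}}.$$
This is the required bound, with $c'=\eta^2/8$.

*The edges at $u$.* Consider two experiments. In the first, the signs $\chi$ are uniformly random and $u\in a$. In the second, the signs $\chi'$ are uniformly random and $u\in b$. Let $\mathcal B_j^\pm$ be the law of the edges from $u$ to part $j$ when their probabilities are $pd_ud_v(1\pm\tau)$. The first experiment uses $\mathcal B_j^{\chi_j}$, and the second uses $\mathcal B_j^{-\chi'_j}$.

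For $t\le1/2$, the Kullback–Leibler divergence of $\mathrm{Bernoulli}(t(1\pm\tau))$ from $\mathrm{Bernoulli}(t)$ is at most $2\tau^2t$. Each of $\mathcal B_j^\pm$ therefore has divergence at most $4\tau^2pd_{\min}s=4\eta^2$ from the law with $\tau=0$. By Pinsker's inequality, $\mathcal B_j^+$ and $\mathcal B_j^-$ are within total variation distance $3\eta$.

Independently for each $j$, draw an edge pattern $y$ together with signs $(\chi_j,\chi'_j)$, with the following probabilities:

- $\frac12\min\{\mathcal B_j^+(y),\mathcal B_j^-(y)\}$ for each of $(+,+)$ and $(-,-)$;
- $\frac12\max\{\mathcal B_j^+(y)-\mathcal B_j^-(y),0\}$ for $(+,-)$;
- $\frac12\max\{\mathcal B_j^-(y)-\mathcal B_j^+(y),0\}$ for $(-,+)$.

Then $(y,\chi_j)$ has the law of the first experiment and $(y,\chi_j')$ has the law of the second. Moreover $\Pr[\chi_j\ne\chi'_j]\le3\eta$. The remaining edges at $u$ have the same law in both experiments, and we make them equal. By the Chernoff bound, $\chi$ and $\chi'$ differ in at most $6\eta m$ places, except with probability $e^{-\eta m}$.

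*The other edges.* Suppose the signs differ in at most $6\eta m$ places, and compare the two probability matrices on the nodes other than $u$. A column $v\in a\cup b$ changes by at most
$$d_v\cdot6\eta m\cdot2s\cdot2\tau p=\beta d_v.$$
Any other column changes by at most $8\tau psd_v$, which is at most $\beta d_v$ when $C'$ is large.

Apply Lemma 12 to these nodes with $\epsilon=1/2$ and fresh uniform variables, and give $u$ its common edges. Since $\beta d_{\min}=24\eta^2m\sqrt{pd_{\min}s}\ge16\eta^2m$, the resulting graph is a $\beta$-edit in both experiments except with probability
$$e^{-\eta m}+2ne^{-2\eta^2m}.$$
For large $C'$ this is at most $1/3$. The two partitions differ, so the algorithm errs with probability at least $1/3$ in one of the experiments. It therefore does so for some fixed choice of signs. $\square$

## Appendix B: Solving the Convex Program

Assume (A1) and (A2), and put $\tilde f_{uv}=x_{uv}f_{uv}$. Constraint (P1) is semidefinite in $x$. Constraint (P2) becomes the convex condition
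$$x_{uv}(N_u-N_v)-\tilde f_{uv}\in x_{uv}K(2\gamma,2r).$$
If $x_{uv}=0$, this forces $\tilde f_{uv}=0$, and we take $f_{uv}=N_u-N_v$. Let $\tilde F$ have columns $\tilde f_{uv}$. By the Schur complement, (P3) becomes
$$\begin{pmatrix}\operatorname{diag}(x)&\tilde F^T\\ \tilde F&2\lambda^2I\end{pmatrix}\succeq0.$$
Each term of the cost is the perspective of a convex function, and so is convex. Projection onto $K(t,\rho)$ reduces to projection onto a weighted $\ell_1$ ball, which is done by sorting. Separating hyperplanes and subgradients can therefore be computed in polynomial time.

The feasible set is bounded. Indeed $X_{uu}\ge0$ gives $x_{uv}\le w_u$, and (P2) gives
$$|f_{uv}|\le B:=2\max_u|N_u|+2\gamma/\sqrt{w_{\min}}+2r.$$
Since $\|Q\|\le1$ in every call, (P3) bounds the cost by $2n\lambda^2$.

To find an interior point, let $\bar w=\sum_uw_u$, and consider $x'_{uv}=(1-1/n)w_uw_v/\bar w$ and $f'_{uv}=N_u-N_v$. This choice has $X\succeq I/n$ and $\operatorname{tr}X=2-1/n$, and it satisfies (P2) with slack $2r$. (For Corollary 2, do this on each side separately. The trace is then below 3, while there are at least four parts.)

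In the variables $(x,\tilde f)$, mix this choice with that of Lemma 8, giving it the share $\min\{1/2,\ \lambda^2/(2B^2\bar w)\}$. By convexity, the mixture satisfies (P3) with $3\lambda^2/2$ in place of $2\lambda^2$. Every other constraint, including $x_{uv}\ge0$, holds with slack at least inverse polynomial in $n$, $B$, the weights, the tolerances and their reciprocals. The feasible set thus contains a ball whose radius has a lower bound of the same form.

Given these oracles and bounds, the ellipsoid method [5, Chapter 5] returns a feasible point whose cost is within a prescribed additive error of the minimum. Its number of steps is polynomial in the dimension, the logarithm of the ratio of the outer and inner radii, and the logarithm of the ratio of the cost range to the error. Each call to **Refine** therefore takes polynomial time, and so does **Robust Partition**.
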